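\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Interval Selection with an Imperfectly Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For online unweighted interval selection with revocable acceptances, Borodin and Karavasilis showed that a simple greedy algorithm is $2k$-competitive in adversarial order, where $k$ is the number of interval lengths, and gave a bound of $2.5$ in uniformly random order. We ask how much of that randomness the algorithm needs. Call an arrival order \emph{$\delta$-random} if the entropy of the relative order of one fixed optimal solution is at most $\delta$ nats per interval below the maximum. All other intervals may be placed by an adversary who sees this relative order in advance. We show that the best deterministic competitive ratio on $\delta$-random orders is $\Theta(\min\{k,e^{\delta}\})$, and that the same greedy algorithm attains it without knowing $\delta$, $k$, or the input size. The proof is a counting argument: only $(O(K))^m$ of the $m!$ orders of $m$ disjoint intervals can occur inside a sequence on which the algorithm ends with at most $K$ intervals. As a consequence, the ratio stays constant on classes of orders from which not even one random bit can be extracted.

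We also show that the algorithm is $2$-competitive when an optimal solution is in uniformly random order and the other intervals are placed without knowledge of that order. In particular, its ratio in the standard random-order model is exactly $2$.
\end{abstract}

\section{Introduction}
In online interval selection, intervals of the real line are presented one by one, and an algorithm tries to end up with as many pairwise disjoint intervals as it can. When decisions are final, even randomized algorithms have ratio $\Omega(n)$ on inputs of $n$ intervals \cite{BHS}. We work in the model with \emph{revoking}: an accepted interval may be dropped later, but an interval that has been rejected or dropped is lost for good. Throughout the paper, intervals are unweighted and there is one machine.

A natural algorithm for this model accepts an interval that conflicts with nothing, and replaces a held interval by any new interval that lies inside it. In adversarial order with $k$ different lengths it is $2k$-competitive, and no deterministic algorithm does better \cite{BK23}. Borodin and Karavasilis \cite{BK24} gave a bound of $2.5$ for the same algorithm in uniformly random order. In that paper they also view the arrival order as a source from which a deterministic algorithm can extract random bits.

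If the order is a source of randomness, it is natural to ask what happens when the source is weak. \emph{How does the competitive ratio degrade as the order loses entropy, and which intervals have to be random at all?} The question also tests a possible explanation of the random-order result. Randomized algorithms are constant-competitive in every order \cite{AA,EHR}, so one might suspect that random order helps only by supplying coins. Weak sources do not allow deterministic extraction of coins, and so they let us tell the two effects apart.

\medskip
\noindent\textbf{Related Work.}
Faigle and Nawijn \cite{FN} showed that revoking gives an optimal solution when intervals arrive by starting time. For arbitrary orders, Adler and Azar \cite{AA} gave a constant-competitive randomized algorithm, and Emek et al.\ \cite{EHR} obtained a ratio of $6$. The closest work to ours is \cite{BK24}, which places the random-order ratio of the greedy algorithm between $2$ and $2.5$ and suggests that $2$ may be the truth. Bit extraction is developed further in \cite{BKZ}. Without revoking, but with $n$ known, G\"obel et al.\ \cite{GHKSV} give a randomized constant-competitive algorithm in random order, and Garg et al.\ \cite{GKK} give polylogarithmic guarantees that hold with high probability. For unit intervals, random order has recently been studied on simple chains \cite{LLP} and in streams \cite{ADHKN}.

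Several relaxations of random order are known for other problems. Kesselheim et al.\ \cite{KKN} determine the least entropy of a \emph{well-chosen} order distribution for the secretary problem. We ask instead for a guarantee on \emph{every} distribution with a given entropy, in the spirit of the diffuse adversary of Koutsoupias and Papadimitriou \cite{KP}. In the Byzantine model \cite{BGSZ} and the adversarial injections model \cite{GKRS}, only some items arrive at random, and the adversary places the others without seeing the random choices. Our main result allows the adversary to see all of them first.

\medskip
\noindent\textbf{Our Results.}
Fix an optimal solution with $m$ intervals. We call the arrival order $\delta$-random if the relative order of these intervals has entropy at least $\ln m!-\delta m$. Nothing is assumed about the remaining intervals. We show that the greedy algorithm is $18e^{\delta}$-competitive on such orders (Theorem \ref{thm:main}), and that every deterministic algorithm has ratio at least $\min\{k,\lfloor e^{\delta}\rfloor-1\}$ (Theorem \ref{thm:lower}). The optimal deterministic ratio is therefore
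\[
\Theta\big(\min\{k,e^{\delta}\}\big).
\]
Up to constant factors, each bit of entropy lost per optimal interval doubles the ratio, until the adversarial bound is reached. The upper bound applies, for example, to smoothed arrival times and to arrivals in random batches. It also gives a constant ratio in a range of $\delta$ where no process can extract a random bit.

The case $\delta=0$ already needs a new argument. An adversary who knows the future can arrange for a conflict just before an optimal interval arrives, so we cannot treat the next arrival as a fresh random choice. We instead read the execution backwards, and show that a small final solution leaves few possibilities for the order of the optimum.

If the optimum is in uniformly random order and the adversary does not see that order, we prove an upper bound of $2$ (Theorem \ref{thm:two}). This improves the $2.5$ of \cite{BK24}, under a weaker assumption, and matches their lower bound for this algorithm. Seeing the order does help the adversary: one who chooses the other intervals afterwards can force a ratio approaching $3$ (Appendix \ref{app:three}).

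\medskip
\noindent\textit{Organization of the paper.}
Section \ref{sec:prelim} defines the model and the charging. Section \ref{sec:main} proves the matching upper and lower bounds for $\delta$-random orders. Section \ref{sec:sources} applies them to specific sources and compares them with bit extraction. Section \ref{sec:two} proves the bound of $2$, and Section \ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}
An interval is a set $[s,f)$ with $s<f$, and two intervals \emph{conflict} if they intersect. An instance is a finite collection of intervals, in which identical copies count as different items. We write $OPT$ for the size of a largest set of pairwise disjoint intervals, and $ALG$ for the size of the algorithm's final solution. The competitive ratio on a class of random inputs is the supremum of $OPT/\E[ALG]$ over the class. The entropy $H$ is measured in nats.

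\begin{definition}[Pattern]
A \emph{marked sequence} is a finite input sequence in which $m\ge1$ pairwise disjoint intervals are marked. The algorithm does not see the marks. The \emph{pattern} of the sequence is the permutation $\pi$ of $\{1,\dots,m\}$ such that the $t$-th marked interval to arrive is the $\pi(t)$-th marked interval from the left.
\end{definition}

\begin{definition}[$\delta$-random order]
Let $\delta\geq 0$. A distribution over the orders of an instance is \emph{$\delta$-random} if the instance has an optimal solution whose pattern satisfies $H(\pi)\ge\ln m!-\delta m$, where $m=OPT$.
\end{definition}

The uniform order is $0$-random, and every order is $(\ln OPT)$-random. The instance and the distribution are chosen after the algorithm is fixed. We analyze Algorithm \ref{alg:greedy}, from \cite{BK23,BK24}. Whether it replaces an interval by an identical copy makes no difference.

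\begin{algorithm}
\caption{}\label{alg:greedy}
\begin{algorithmic}
\State When interval $I$ arrives:
\If{$I$ conflicts with no held interval}
  \State accept $I$
\ElsIf{$I\subseteq J$ for a held interval $J$}
  \State drop $J$ and accept $I$
\Else
  \State reject $I$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{definition}[Trace]
A \emph{trace} is a maximal list of accepted intervals, each of which replaces the previous one. This is the predecessor trace of \cite{BK24}.
\end{definition}

A trace is born when an interval is accepted without a conflict. From then on it holds exactly one interval, so $ALG$ is the number of traces. We use two properties repeatedly: the interval held by a trace can only shrink, and intervals held by different traces at the same moment are disjoint.

Immediately after a marked interval $O$ is processed, some held interval meets $O$. We \emph{charge} $O$ to the trace of the leftmost such interval. A trace is \emph{used} if it is charged at least once.

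\section{Main Analysis for Imperfectly Random Orders}\label{sec:main}
The marked intervals charged to one trace are met by its two inward-moving endpoints, so they form two monotone subsequences of the pattern. This observation alone gives only $ALG=\Omega(\sqrt m)$ for a uniform pattern, because a random permutation can typically be covered by $O(\sqrt m)$ monotone subsequences. To do better we also use the disjointness of the traces.

\subsection{The structure of an execution}\label{sec:structure}
Fix a marked sequence on which Algorithm \ref{alg:greedy} has exactly $K$ used traces. For $t=1,\dots,m$, \emph{time $t$} is the moment just after the $t$-th marked interval $O_t$ is processed. Let $J_t$ be the interval held at that time by the trace to which $O_t$ is charged.

For each used trace choose an \emph{anchor}, an interior point of its final interval. The anchor is then interior to every interval of the trace. Number the used traces so that their anchors are $z_1<\dots<z_K$.

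The interval $O_t$ meets $J_t$ and is not a proper subset of it, since otherwise it would have replaced $J_t$. Hence $O_t$ contains an initial or a final segment of $J_t$. We can therefore choose a \emph{witness} $y_t\in O_t\cap J_t$, different from all anchors, such that, with $z$ the anchor of the charged trace,
\begin{equation}\label{eq:witness}
y_t<z\ \text{ and }\ J_t\cap(-\infty,y_t]\subseteq O_t,
\qquad\text{or}\qquad
y_t>z\ \text{ and }\ J_t\cap[y_t,\infty)\subseteq O_t .
\end{equation}
The marked intervals are disjoint, so $y_t$ is the $\pi(t)$-th witness from the left.

Let $b_j$ be the first time trace $j$ is charged. The trace and its anchor are \emph{active} at all times $t\ge b_j$. The anchors active at time $t$ cut the line into open intervals, which we call the \emph{gaps} at time $t$. There are two gaps at time $1$, and each of the $K-1$ later activations splits a gap into two new ones. Thus $2K$ different gaps occur in total. Let $G_t$ be the gap at time $t$ that contains $y_t$. For each gap $G$ put
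\[
T_G=\{t: G_t=G\},\qquad n_G=|T_G|,
\]
so that $\sum_G n_G=m$.

Borrowing a term from \cite{KKN}, we call a sequence of distinct numbers \emph{semitone} if each term is smaller than all earlier terms or larger than all of them. A set of $s\ge1$ numbers has $2^{s-1}$ semitone orderings, as one sees by choosing the terms from last to first.

\begin{lemma}\label{lem:structure}
(a) Each $O_t$ is charged to a trace whose anchor is an endpoint of $G_t$.\\
(b) For each gap $G$, the sequence $(\pi(t))_{t\in T_G}$ is semitone.
\end{lemma}
\begin{proof}
(a) The charged trace is active at time $t$, and $J_t$ contains both its anchor and $y_t$. Every other active anchor lies in a different interval held at time $t$, and therefore outside $J_t$. So no active anchor lies between $y_t$ and the anchor of the charged trace.

(b) Call $t\in T_G$ a \emph{left time} or a \emph{right time} according to which endpoint of $G$ is the anchor of the charged trace. Let $s<t$ be left times. Then $y_t\in J_t\subseteq J_s$ and $y_t\notin O_s$. Since $y_s$ is to the right of the anchor, \eqref{eq:witness} gives $y_t<y_s$. So the witnesses of left times decrease. Symmetrically, the witnesses of right times increase.

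Now let $s$ be any left time and $t$ any right time. At time $\min\{s,t\}$ both traces are active, because $G$ is a gap at that time. They then hold disjoint intervals, one containing $y_s$ and the left endpoint of $G$, the other containing $y_t$ and the right endpoint of $G$. Hence $y_s<y_t$. It follows that within $T_G$ every left time gives a new minimum and every right time gives a new maximum.
\end{proof}

\subsection{Counting patterns}
Writing down the order in which the anchors become active would cost a factor of $K!$, which is too much when $K$ is linear in $m$. As in backwards analysis \cite{Seidel}, we reverse time. The anchor that disappears at time $t$ is then one of the two next to $y_t$, and a single bit identifies it.

\begin{lemma}\label{lem:count}
For $1\le K\le m$, the number of patterns of marked sequences with exactly $K$ used traces is at most
\[
\binom{m+K}{K}\binom{m}{K}(4K)^m\;\le\;2\left(\frac{m^K}{K!}\right)^{2}(4K)^m .
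\]
\end{lemma}
\begin{proof}
The \emph{record} of an execution consists of:
\begin{enumerate}
\item the numbers $0\le a_1\le\dots\le a_K\le m$, where $a_j$ counts the witnesses to the left of $z_j$;
\item the unordered set $B=\{b_1,\dots,b_K\}$;
\item for each $t\in B$, one bit saying whether the anchor activated at time $t$ is the left or the right endpoint of $G_t$. It is one of the two by Lemma \ref{lem:structure}(a).
\end{enumerate}
There are at most $\binom{m+K}{K}\binom mK2^K$ records.

Name each gap by the indices $(j,j')$ of its endpoints, using $0$ and $K+1$ for $-\infty$ and $+\infty$, and put $a_0=0$ and $a_{K+1}=m$. The record and the pattern determine $G_m,\dots,G_1$ by the following \emph{decoding}. At time $m$ all anchors are active. Given the anchors active at time $t$, the gap $G_t$ is the unique current gap $(j,j')$ with $a_j<\pi(t)\le a_{j'}$. To pass to time $t-1$, we deactivate the indicated endpoint of $G_t$ if $t\in B$, and change nothing otherwise.

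Fix a record $R$, and let $\Pi_R$ be the set of patterns of executions with record $R$. For $\pi\in\Pi_R$, let the \emph{class} of $\pi$ consist of all permutations $\rho$ with $\rho(T_G)=\pi(T_G)$, as sets, for every gap $G$. It has $\prod_G n_G!$ members.

Decoding any $\rho$ in this class with $R$ gives the same gaps as decoding $\pi$. Indeed, suppose that the two decodings have the same active anchors at time $t$. Then $G_t$ is a current gap in both. We have $\rho(t)=\pi(s)$ for some $s$ with $G_s=G_t$, so $\rho(t)$ selects $G_t$ as well, and the active anchors also agree at time $t-1$.

Consequently, two classes that share a member have the same sets $T_G$, and so they coincide. Moreover, every member of $\Pi_R$ in the class of $\pi$ is semitone on each $T_G$, by Lemma \ref{lem:structure}(b). The gap $G_{b_j}$ has $z_j$ as an endpoint, so it first appears at time $b_j$. These $K$ gaps are therefore different, and each has $n_G\geq1$. Hence the class contains at most
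\[
\prod_{G:\,n_G\ge1}2^{n_G-1}\le 2^{m-K}
\]
members of $\Pi_R$. As there are $2K$ gaps, the multinomial theorem gives $m!/\prod_G n_G!\le(2K)^m$. So every class has at least $m!/(2K)^m$ members, and there are at most $(2K)^m$ classes. We conclude that
\[
|\Pi_R|\le 2^{m-K}(2K)^m=2^{-K}(4K)^m .
\]
Summing over records proves the first bound. The second follows from
\[
\binom{m+K}{K}\binom mK=\frac{m(m+K)\prod_{i=1}^{K-1}(m^2-i^2)}{(K!)^2}\le\frac{2m^{2K}}{(K!)^2}.\qedhere
\]
\end{proof}

The product of the two binomial coefficients is at most $8^m$. In particular, only $(O(K))^m$ patterns are compatible with $ALG\le K$.

\begin{theorem}\label{thm:main}
Consider any random marked sequence with $m$ marked intervals. The positions of all intervals on the line, the choice of the unmarked intervals, and their places in the sequence may depend arbitrarily on the pattern $\pi$. Algorithm \ref{alg:greedy} has the following guarantees.
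\begin{enumerate}
\item[(a)] If $H(\pi)\ge\ln m!-\delta m$, then $\E[ALG]\ge m/(18e^{\delta})$. In particular, the algorithm is $18e^\delta$-competitive on $\delta$-random orders.
\item[(b)] If $\pi$ is uniform, then $\Pr[ALG\le m/c]\le(17/c)^m$ for every $c\ge18$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\kappa(\pi)$ be the least number of used traces over all marked sequences with pattern $\pi$. Then $1\le\kappa(\pi)\le m$ and $ALG\ge\kappa(\pi)$. For $c\ge1$, give each pattern the weight
\[
w(\pi)=c^{-2\kappa(\pi)}\,\big(4\kappa(\pi)\big)^{-m}.
\]
By Lemma \ref{lem:count},
\begin{equation}\label{eq:kraft}
\sum_\pi w(\pi)\le2\sum_{K=1}^m\left(\frac{(m/c)^K}{K!}\right)^2\le 2e^{2m/c}.
\end{equation}
We will also use $m!\ge2(m/e)^m$, and
\begin{equation}\label{eq:17}
4e\,(ec)^{2/c}<17\qquad\text{for all }c\ge18 .
\end{equation}
Inequality \eqref{eq:17} holds because its left side decreases for $c\geq 1$ and equals $16.75\ldots$ at $c=18$.

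(a) Take $c=m/\E[\kappa(\pi)]$. Gibbs' inequality, followed by \eqref{eq:kraft} and the concavity of the logarithm, gives
\begin{align*}
H(\pi)&\le \E\left[\ln\frac1{w(\pi)}\right]+\ln\sum_{\rho}w(\rho)\\
&\le \frac{2m}{c}\ln c+m\ln\frac{4m}{c}+\frac{2m}{c}+\ln2 .
\end{align*}
On the other hand, $H(\pi)\ge\ln2+m\ln(m/e)-\delta m$. Comparing the two bounds and dividing by $m$, we get
\[
c\le 4e\,(ec)^{2/c}\,e^{\delta}.
\]
So either $c<18$, or $c<17e^\delta$ by \eqref{eq:17}. In both cases $\E[ALG]\ge m/c\ge m/(18e^\delta)$.

(b) Every pattern with $\kappa(\pi)\le m/c$ has weight at least $c^{-2m/c}(4m/c)^{-m}$. By \eqref{eq:kraft}, the fraction of such patterns is at most
\[
\frac{2\,(ec)^{2m/c}(4m/c)^m}{m!}\le\left(\frac{4e\,(ec)^{2/c}}{c}\right)^m\le\left(\frac{17}{c}\right)^m.\qedhere
\]
\end{proof}

\subsection{A matching lower bound}\label{sec:lower}
We run many copies of the usual nested-intervals adversary (see \cite{BHS,BK23}) side by side, and obtain entropy from the ways of interleaving them. That adversary adapts the instance to the algorithm. A pigeonhole argument then recovers a single instance with many bad orders.

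\begin{theorem}\label{thm:lower}
Let $A$ be a deterministic algorithm with revoking, which may know the input size, and let $r,K\ge1$ be integers. There is an instance with $2rK$ intervals, $r$ different lengths and $OPT=rK$, and a $\ln(r+1)$-random order of it, on which $A$ always ends with at most $K$ intervals.
\end{theorem}
\begin{proof}
Let $m=rK$, and take $K$ disjoint unit intervals as \emph{windows}. Each window has a current \emph{zone}, initially the whole window. A \emph{round} in a window with zone $[a,a+3\ell)$ presents
\[
L=[a,a+2\ell)\qquad\text{and then}\qquad R=[a+\ell,a+3\ell).
\]
If $A$ holds $R$ immediately afterwards, we mark $L$ and make $[a+2\ell,a+3\ell)$ the new zone. Otherwise we mark $R$ and make $[a,a+\ell)$ the new zone. We play $r$ rounds in each window, interleaved according to a \emph{schedule}. There are $m!/(r!)^K$ schedules.

After each round, every interval that $A$ holds in that window contains the new zone. For intervals from earlier rounds this follows by induction. If $A$ holds $R$, then it does not hold $L$, and $R$ contains the new zone. If it does not hold $R$, then $L$ contains the new zone. Hence $A$ ends with at most one interval in each window.

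A marked interval lies in the old zone and avoids the new one, so the $m$ marked intervals are disjoint. They are optimal, because the two intervals of each round conflict. The lengths used are $2\cdot3^{-i}$ for $i=1,\dots,r$.

The instance and its marked solution are determined by $m$ bits, one for the outcome of each round of each window. So at least $2^{-m}m!/(r!)^K$ schedules produce the same instance with the same marked solution. These schedules give different patterns, since the pattern reveals the window of each round. Choose one of them uniformly at random. Then
\[
\frac{\ln m!-H(\pi)}{m}\le\ln\big(2\,(r!)^{1/r}\big)\le\ln(r+1),
\]
where the last step is the inequality of arithmetic and geometric means.
\end{proof}

\begin{corollary}\label{cor:tight}
On $\delta$-random orders of instances with at most $k$ lengths, the optimal deterministic competitive ratio with revoking is $\Theta(\min\{k,e^\delta\})$. Algorithm \ref{alg:greedy} attains it, up to an absolute constant factor, for all $k\geq1$ and $\delta\geq0$ simultaneously.
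\end{corollary}
\begin{proof}
Algorithm \ref{alg:greedy} satisfies $OPT\le2k\cdot ALG$ on every sequence with at most $k$ lengths \cite{BK23}. With Theorem \ref{thm:main}, its ratio is at most $\min\{2k,18e^\delta\}$. If $e^\delta\ge3$, Theorem \ref{thm:lower} with $r=\min\{k,\lfloor e^\delta\rfloor-1\}$ gives a lower bound of $\min\{k,e^\delta/3\}$. If $e^\delta<3$, this lower bound is trivial.
\end{proof}

Since $K$ is arbitrary, the lower bound also holds when an additive constant is allowed. It cannot extend to randomized algorithms, in view of \cite{AA,EHR}.

\section{Weak Sources and Randomness Extraction}\label{sec:sources}

\subsection{Applications of the entropy bound}\label{sec:apps}
In each example we mark a fixed optimal solution of size $m$ and run Algorithm \ref{alg:greedy}.

\medskip
\noindent\textit{Smoothed arrival times.}
Suppose that the marked intervals draw independent arrival times from adversarially chosen densities on $[0,1]$, each bounded by $\phi$. The adversary sees these times and then places the other intervals. Every pattern has probability at most $\phi^m/m!$. The order is thus $(\ln\phi)$-random, and the ratio is at most $18\phi$.

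\medskip
\noindent\textit{Random batches.}
Suppose that each marked interval is assigned, independently and uniformly, to one of $d\le m$ consecutive batches. The adversary sees the assignment, orders each batch, and places the other intervals. The assignment can be recovered from $\pi$ and the batch sizes, for which there are $\binom{m+d-1}{d-1}\le4^m$ possibilities. Hence $H(\pi)\ge m\ln(d/4)$. Since $m!\le m^m$, the order is $\ln(4m/d)$-random, and $\E[ALG]\ge d/72$.

\medskip
\noindent\textit{Entropy of the whole order.}
Suppose that the order of all $n$ intervals has entropy at least $\ln n!-\Delta m$. For example, it could be a uniform order conditioned on an event of probability at least $e^{-\Delta m}$. Each pattern is induced by $n!/m!$ orders, so $H(\pi)\ge\ln m!-\Delta m$, and the ratio is at most $18e^{\Delta}$.

Exponential dependence is necessary for this measure too. In the proof of Theorem \ref{thm:lower}, interleave single intervals instead of whole rounds. The same argument gives $2^{-m}(2m)!/((2r)!)^K$ bad orders of one instance, so $\Delta=\ln(8r^2)$ suffices to force ratio $r$. Every deterministic algorithm therefore has ratio $\Omega(e^{\Delta/2})$.

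\subsection{A constant ratio without random bits}
The processes of \cite{BK24,BKZ} extract a bit of bounded bias from a uniformly random order. For imperfect orders there is a standard obstruction from the theory of weak sources \cite{CG}. Take any instance and any deterministic process that reads the sequence and outputs $b$ bits. Its most frequent output arises from at least $2^{-b}n!$ orders. The uniform distribution on those orders is $(b\ln2/OPT)$-random, and on it the output is constant.

Thus an adversary restricted to $(\ln 2)$-random orders can fix the output of any process that extracts up to $OPT$ bits. Against the same adversary, Algorithm \ref{alg:greedy} is $36$-competitive. What the algorithm needs is that the optimal intervals be well mixed in time and space, and one explicit pattern is enough for that.

\begin{theorem}\label{thm:bitrev}
Let $m$ be a power of two, and index times and ranks by $0,\dots,m-1$. Let $\pi(t)$ be obtained by reversing the $\log_2m$ binary digits of $t$. On every marked sequence with pattern $\pi$, Algorithm \ref{alg:greedy} has $ALG\ge m/36$.
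\end{theorem}
\begin{proof}
In the notation of Section \ref{sec:structure}, there are $2K\le 2ALG$ gaps, so it suffices to show that $n_G\le18$ for every gap $G$. The gap exists during a set of consecutive times, and $T_G$ consists of those times at which $\pi(t)$ falls in a fixed range of $s$ consecutive ranks. If $s\le3$ we are done. Otherwise, let $\ell$ be the power of two with $4\ell\le s<8\ell$, and divide the ranks into blocks $\{i\ell,\dots,(i+1)\ell-1\}$. The range contains three consecutive blocks and meets at most nine.

The block of $\pi(t)$ corresponds bijectively to $t \bmod p$, where $p=m/\ell$. So each block is visited exactly once in any $p$ consecutive times. Suppose $G$ existed for $2p$ times. Then the two outer blocks of the three would be visited during the first $p$ times, and the middle block during the next $p$. This contradicts Lemma \ref{lem:structure}(b). So each block is visited at most twice while $G$ exists, and $n_G\le18$.
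\end{proof}

\section{The Exact Ratio under Oblivious Insertions}\label{sec:two}
We now turn to the injection model of \cite{GKRS}. The adversary fixes $m$ disjoint marked intervals, all the unmarked intervals, and the positions of the unmarked intervals in the sequence. The marked intervals then fill the remaining $m$ positions, called \emph{slots}, in uniformly random order. We refer to this as \emph{oblivious insertion}. The analysis in \cite{BK24} bounds direct and transferred charge separately. We bound their sum with one potential, starting from the birth of the trace.

\begin{lemma}\label{lem:two}
Under oblivious insertion, condition on a prefix of the input whose last interval gives birth to a trace $T$. The expected number of marked intervals charged to $T$ is at most $2$.
\end{lemma}
\begin{proof}
Call $T$ \emph{open} until it accepts a marked interval. After such an acceptance, all later intervals of $T$ lie inside that marked interval, so $T$ is never charged again. If $T$ is born from a marked interval, it is therefore charged exactly once. Assume that it is born from an unmarked one.

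Number the remaining slots $t=1,\dots,h$, and consider only the $h$ marked intervals that are still pending at the birth of $T$. Given the past, slot $t$ receives a uniformly random one of the $r_t=h-t+1$ that are pending then.

While $T$ is open, its interval changes exactly when an unmarked interval contained in it arrives. So there are fixed intervals $I_1\supseteq\dots\supseteq I_h$ such that $T$ holds $I_t$ just before slot $t$ whenever it is open then. Let $q_t$ be the probability that $T$ is open just before slot $t$. Let $p_t(O)$ be the probability that, at that moment, $T$ is open and $O$ is pending.

Call $O$ \emph{inner} at slot $t$ if $O\subseteq I_t$, and \emph{bordering} if it meets $I_t$ but is not inner. Let $i_t$ be the number of inner intervals. An inner interval was also inner at all earlier slots, so its arrival would have closed $T$. Hence, if $T$ is open, all inner intervals are pending, and each has $p_t(O)=q_t$. There are at most two bordering intervals. Denote their values of $p_t$ by $u_t\ge v_t$, using $0$ for missing ones. Then $u_t\le q_t$, and the probability that $T$ is charged at slot $t$ is at most
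\[
c_t=\frac{i_tq_t+u_t+v_t}{r_t}.
\]
An open trace stays open at slot $t$ exactly when the arrival is not inner. Therefore
\begin{equation}\label{eq:update}
p_{t+1}(O)=
\begin{cases}
q_t\,(1-i_t/r_t)&\text{if $O$ is inner at slot $t$,}\\
p_t(O)\,\big(1-(i_t+1)/r_t\big)&\text{if $O$ is bordering at slot $t$,}
\end{cases}
\end{equation}
where $p_{h+1}=0$. This update preserves the order of the values. (The second factor can be negative only if $u_t=v_t=0$.)

Let $\Psi_t$ be the sum of the two largest values $p_t(O)$ over intervals $O$ that meet $I_t$, again using $0$ for missing values, and let $\Psi_{h+1}=0$. Every interval that meets $I_{t+1}$ also meets $I_t$, so \eqref{eq:update} gives the following.

\smallskip
\noindent\textit{Case $i_t\ge2$:} $\quad\Psi_t=2q_t$, and $\Psi_t-\Psi_{t+1}\ge 2i_tq_t/r_t\ge(i_tq_t+2q_t)/r_t\ge c_t$.

\smallskip
\noindent\textit{Case $i_t=1$:} $\quad\Psi_t=q_t+u_t$, and $\Psi_t-\Psi_{t+1}\ge(q_t+2u_t)/r_t\ge c_t$.

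\smallskip
\noindent\textit{Case $i_t=0$:} $\quad\Psi_t=u_t+v_t$, and $\Psi_t-\Psi_{t+1}\ge(u_t+v_t)/r_t=c_t$.

\smallskip
\noindent Summing over the slots, the expected charge is at most $\sum_tc_t\le\Psi_1\le2$.
\end{proof}

\begin{theorem}\label{thm:two}
Under oblivious insertion, Algorithm \ref{alg:greedy} has $\E[ALG]\ge m/2$. In the uniformly random-order model, its competitive ratio is exactly $2$.
\end{theorem}
\begin{proof}
Let $X_j$ indicate that a trace is born at position $j$ of the input, and let $C_j$ be the total charge of that trace, or $0$ if there is none. The first $j$ arrivals determine $X_j$, so Lemma \ref{lem:two} gives $\E[C_j]\le2\E[X_j]$. Since $\sum_jC_j=m$ and $\sum_jX_j=ALG$, we get $m\le2\E[ALG]$.

For a uniformly random order, mark an optimal solution and condition on the positions of all other intervals. The result is an oblivious insertion, so the ratio is at most $2$.

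The matching example is from \cite{BK24}. Take two disjoint unit intervals and $n-2$ copies of a unit interval that overlaps both. The algorithm ends with two intervals if one of the disjoint pair arrives first, and with one otherwise. The ratio is $2n/(n+2)$, which tends to $2$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined, up to a constant factor, the best deterministic ratio that can be guaranteed from the entropy of the order of an optimal solution. The algorithm that is optimal in the real-time and any-order models achieves it across the whole range, and its ratio in uniformly random order is exactly $2$.

Several questions remain. When the optimum is in uniformly random order and the adversary chooses the other intervals after seeing it, the ratio of Algorithm \ref{alg:greedy} lies between $3$ and $18$. What is its value? In terms of the entropy of the whole order, the optimal deterministic ratio lies between $\Omega(e^{\Delta/2})$ and $O(e^{\Delta})$, and we do not know the right exponent. Finally, our decoding relies on a point of the line having only two neighbouring anchors. It would be interesting to find an analogue for squares or disks.

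\appendix
\section{A lower bound when the adversary sees the order}\label{app:three}
Theorem \ref{thm:two} fails if the unmarked intervals may be chosen after the pattern is drawn.

\begin{proposition}
For every $m\ge2$ there is a random marked sequence, with fixed marked intervals, a uniform pattern and $OPT=m$, on which Algorithm \ref{alg:greedy} has $\E[ALG]=(m+1)/3$.
\end{proposition}
\begin{proof}
The marked intervals are $P_i=[3i-1,3i+2)$ for $i=1,\dots,m$. The unmarked intervals will have the form $M_{a,b}=[3a,3b+1)$ with $1\le a\le b\le m$. Every interval contains one of the points $3,6,\dots,3m$, so $OPT=m$.

Draw the pattern uniformly, and let $\tau_i$ be the time at which $P_i$ arrives. Split $1,\dots,m$ into blocks by cutting after each index $1<i<m$ with $\tau_{i-1}>\tau_i<\tau_{i+1}$. Within a block, $\tau$ first increases and then decreases, and either part may be empty. So the pending indices of a block always form a range $a,\dots,b$, and the next of them to arrive is $a$ or $b$. Insert $M_{a,b}$ immediately before that arrival.

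Inserted intervals of different blocks are disjoint, and those of one block are nested. By induction, the first inserted interval of each block starts a trace, each later one replaces its predecessor, and every marked interval is rejected, because $P_a$ and $P_b$ meet $M_{a,b}$ without being contained in it. Hence $ALG$ is the number of blocks. Each of the $m-2$ interior indices gives a cut with probability $1/3$, so $\E[ALG]=1+(m-2)/3$.
\end{proof}

\end{document}
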